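# Extracting Independent Samples under Uniform Mixing: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many independent draws from the marginal density can be produced from $T$ observations of a stationary, uniformly mixing time series with unknown law. The density is $s$-Hölder and bounded away from zero on $[0,1]^n$. The joint laws are restricted only by a bound on the mixing coefficients. For the bound $Aj^{-a}$ with $a\ge2$, the critical smoothness is $n(1+a)/(1+2a)$. Above it, an explicit randomized map returns $\lfloor cT\rfloor$ points that are iid up to a polynomially small total variation error. Below it, for some $\varepsilon>0$, no map can return even $T^{1-\varepsilon}$ such points uniformly over the model. For geometric bounds the critical smoothness is $n/2$, and the attainable sample size has order $T$ above it and $T/\log T$ below it. For $s=2$ and a bound on the sum of the square roots of the coefficients, a linear number of draws is attainable if and only if $n\le3$. Above the threshold, iid confidence regions and oracle inequalities carry over to the time series, up to a constant factor in the sample size and the total variation error.

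**Keywords:** Uniform Mixing, Density Estimation, Le Cam Deficiency, Effective Sample Size, Confidence Regions, Regularized Prediction.

## 1 Introduction

This paper studies when the iid theory of inference on a density can be applied, as a whole, to a uniformly (phi-) mixing time series. Arvanitis [1] adapts iid arguments to obtain concentration inequalities for kernel density estimators, and from them confidence regions and guarantees for regularized prediction. His assumptions concern only the smoothness of the marginal density and the summability of the square roots of the mixing coefficients. We ask whether assumptions of this kind allow the data themselves to be converted into an iid sample of comparable size. If they do, no further proof needs to be adapted.

The classical conversion is thinning, justified by the blocking and coupling arguments of Berbee [2] and Yu [20]. It keeps of order $T/\log T$ observations under geometric mixing, and $o(T^{a/(1+a)})$ observations under mixing at rate $j^{-a}$. For Hölder densities bounded away from zero on a cube, and for geometric rates or $a\ge2$, we show that this loss disappears above an explicit smoothness threshold. Below the threshold, every procedure loses a logarithm in the geometric case and a power of $T$ in the polynomial case.

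Concentration inequalities such as those of Samson [17] bound particular statistics under uniform mixing, but do not reproduce their iid distributions. The closest earlier work is that of Neumann [14], who couples a weakly dependent sample with an iid one so that the two kernel estimators are close. That coupling depends on the law of the process and serves local statistics. Our formulation uses the deficiency of Le Cam [10]. For iid univariate data, smoothness $1/2$ is the threshold for equivalence with white noise (Nussbaum [15], Brown and Zhang [5], Ray and Schmidt-Hieber [16]). Equivalence results for time series treat specified dynamics, such as autoregressions (Grama and Neumann [8]) and Gaussian processes (Golubev, Nussbaum and Zhou [7]). Here the dynamics are a nuisance parameter with no regularity. To our knowledge, neither side of the threshold was previously known.

Section 2 states and discusses the main result. Section 3 applies it to confidence regions and regularized prediction. The proofs are in Section 4.

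## 2 Independent Samples from Uniformly Mixing Processes

We observe $x_1,\dots,x_T$ from a process with values in $\mathcal X=[0,1]^n$. Let $\mathcal F_t=\sigma(x_u:u\le t)$ and
$$\phi_j=\sup\{|\mathbb P(B\mid E)-\mathbb P(B)|:\ E\in\mathcal F_0,\ \mathbb P(E)>0,\ B\in\sigma(x_u:u\ge j)\}.$$
Fix $s>0$ and $0<\kappa<1<L$. Let $\Sigma$ be the set of densities $f\ge\kappa$ on $\mathcal X$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Assumption 1.** *(i) The process $(x_t)_{t\in\mathbb Z}$ is strictly stationary. (ii) $x_0$ has a density $f\in\Sigma$. (iii) $\phi_j\le\bar\phi_j$ for all $j\ge1$, where $\bar\phi$ is a given sequence of one of the forms*
$$\text{(P)}\quad\bar\phi_j=Aj^{-a},\ \ A>0,\ a\ge2;\qquad\qquad\text{(G)}\quad\bar\phi_j=Ae^{-bj},\ \ A,b>0.$$

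An example of (G) is the recursion $x_t=h(x_{t-1})+z_t \pmod 1$, where $h$ is any measurable map and the iid innovations have a positive $s$-Hölder density on the torus. Another is the chain that repeats its last value with probability $1/2$ and otherwise draws afresh from $f$. The second example has no joint densities.

Define
$$\delta(T,m)=\inf_\Lambda\ \sup\ \mathrm{TV}\big(\Lambda(x_1,\dots,x_T),\,f^{\otimes m}\big).$$
The infimum is over randomized maps (Markov kernels) from $\mathcal X^T$ to $\mathcal X^m$. The supremum is over all processes satisfying Assumption 1, and $\mathrm{TV}\in[0,1]$ is the total variation distance between laws. Thus $\Lambda$ may depend on $n,s,L,\kappa,\bar\phi$, but not on $f$ or on the dynamics. Put
$$s^*=\frac{n(1+a)}{1+2a}\ \text{ under (P)},\qquad s^*=\frac n2\ \text{ under (G)}.$$

**Theorem 1** (Smoothness Threshold). *The following hold for the model of Assumption 1, with positive constants $c,C,\varepsilon$ that depend only on $n,s,L,\kappa,\bar\phi$.*

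**A.** *If $s>s^*$, then for all $T\ge1$,*
$$\delta(T,\lfloor cT\rfloor)\le CT^{-\varepsilon}.\tag{1}$$

**B.** *Under (P), if $s<s^*$, then $\delta(T,\lceil T^{1-\varepsilon}\rceil)\to1$.*

**C.** *Under (G), if $s<s^*$, then $\delta(T,\lfloor cT/\log T\rfloor)\to0$ and $\delta(T,\lceil CT/\log T\rceil)\to1$.*

For the smoothness and the mixing condition used in [1], this settles the question in every dimension. The cubic support and the lower bound on $f$ are additional to the assumptions of [1].

**Corollary 1.** *Let $s=2$, and replace Assumption 1.(iii) by $\sum_{j\ge1}\sqrt{\phi_j}\le A$ for a given $A>0$. If $n\le3$, then (1) holds. If $n\ge4$, then $\delta(T,\lceil T^{1-\varepsilon}\rceil)\to1$ for some $\varepsilon>0$.*

The order $T$ in **A** is optimal. The model contains iid sequences, and two densities at Hellinger distance of order $T^{-1/2}$ can be told apart consistently from $m\gg T$ draws but not from $T$ draws.

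The map in **A** creates new points. It estimates about $N$ local polynomial coefficients of $f$. It then adds data-dependent noise, chosen so that the total error is Gaussian with known covariance. Finally it turns this Gaussian vector into Poisson counts, and the counts into points.

The threshold arises as follows. The bias is invisible when $N\gg T^{n/(2s)}$. The added noise can cancel dependence at lags up to about $\ell=T/N$. The dependence at longer lags is invisible when $N\bar\phi_\ell^2/\ell\ll1$. These requirements are compatible when $s>s^*$. Parts **B** and **C** show that the obstruction applies to all maps. They are worst-case statements, and the processes that prove them depend on $T$.

We do not treat $s=s^*$, polynomial rates with $a<2$, or the best exponent in **B**. The constants are not optimized.

## 3 Confidence Regions and Regularized Prediction Problems

Let $s>s^*$ and $m=\lfloor cT\rfloor\ge1$, and let $y_1,\dots,y_m$ be the output of the map in Theorem 1.**A**. Fix $\alpha\in(0,1)$. The statistics and suprema below are assumed measurable.

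Let $\hat f$ be any density estimator based on $m$ points, and let $\mathsf d$ be a metric, for instance the uniform or the Wasserstein distance. For $g\in\Sigma$, let $q_g$ be the $(1-\alpha)$-quantile of $\mathsf d(\hat f,g)$ under iid sampling from $g$. Define
$$\mathcal C=\{g\in\Sigma:\ \mathsf d(\hat f(y_1,\dots,y_m),g)\le q_g\}.$$

For prediction, let $\mathcal H$ be a class of functions bounded by $B$, with a penalty $0\le\|h\|_{\mathcal H}\le R_0$. Let the cost $\mathcal L(h(x),x)$ be integrable and $L_0$-Lipschitz in its first argument, and let $\mathcal R(h)=\mathbb E\mathcal L(h(x_0),x_0)$. Suppose that some $h^\star\in\mathcal H$ satisfies
$$\mathcal R(h)-\mathcal R(h^\star)\ge\tfrac{\kappa_0}2\|h-h^\star\|_2^2\qquad\text{for all }h\in\mathcal H,$$
as is the case for the minimizer of a $\kappa_0$-strongly convex risk over a convex class. Let $\hat h$ minimize $m^{-1}\sum_i\mathcal L(h(y_i),y_i)+\lambda_T\|h\|_{\mathcal H}$, where $\lambda_T\ge0$. Write $\mathfrak R_m=\mathbb E\sup_hm^{-1}\sum_i\epsilon_ih(x_i')$ for the Rademacher complexity under iid sampling from $f$.

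**Theorem 2** (Statistical Guarantees). *Suppose that Assumption 1 holds with $s>s^*$.*

**A.** *We have $\mathbb P(f\in\mathcal C)\ge1-\alpha-CT^{-\varepsilon}$, and $\mathcal C$ has diameter at most $2\sup_gq_g$. If $\mathsf d(\hat f,f)$ has a continuous distribution under iid sampling, then also $\mathbb P(f\in\mathcal C)\le1-\alpha+CT^{-\varepsilon}$.*

**B.** *In the prediction setting above, with probability at least $1-\alpha-CT^{-\varepsilon}$,*
$$\tfrac{\kappa_0}2\|\hat h-h^\star\|_2^2\le2L_0\mathfrak R_m+L_0B\sqrt{8\log(1/\alpha)/m}+\lambda_TR_0.$$

The region in **A** is calibrated by iid simulation. In the continuous case its coverage is asymptotically exact, even if the bound $\bar\phi$ is very conservative. Part **B** covers Support Vector Machines with hinge costs whenever the displayed growth condition holds. The localized iid oracle inequalities in Chapter 14 of Wainwright [19] transfer in the same way. In each case the failure probability increases by at most $CT^{-\varepsilon}$.

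## 4 Proofs

Throughout, $T$ is large and $c,C$ are constants, uniform over the model, that may change from line to line. A quantity is *negligible* if it is $O(T^{-q})$ for every $q$, uniformly over the model. We write $U\lesssim V$ for $U\le V(\log T)^C$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Under (P) put
$$\nu^*=\frac{1+2a}{2+2a}\ge\frac56,\qquad\text{so that}\qquad s>s^*\iff\frac n{2s}<\nu^*.$$

We use two standard mixing inequalities (see Bradley [4]). Let $V$ be a function of $(x_u)_{u\ge t+j}$. If $V$ takes values in a finite-dimensional normed space, then almost surely
$$\|\mathbb E[V\mid\mathcal F_t]-\mathbb EV\|\le2\phi_j\sup\|V\|.\tag{2}$$
If $V$ is real and square integrable, its correlation with any square integrable $\mathcal F_t$-measurable variable is at most $2\sqrt{\phi_j}$. We also use that the zeros of the Hermite polynomial $He_k$ lie in $(-2\sqrt k,2\sqrt k)$.

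The first lemma combines three earlier ideas: moment matching multipliers (Mammen [13]), covariance correction (see Das, Nagaraj and Raj [6]), and Lindeberg's method for martingales with a Gaussian completion of the variance (Bolthausen [3]).

**Lemma 1.** *Let $R\ge2$ be an integer and $K=4R$. There is a finitely supported law with mean one that has the following property. Let $d_1,\dots,d_J$ be martingale differences in a Euclidean space, with $\|d_j\|\le\rho$ and $K\sum_jd_jd_j^\top\preceq I/2$ almost surely. Let $w_j$ be iid with that law and let $Z\sim\mathcal N(0,I)$, all independent of each other and of the filtration. Then, in every dimension,*
$$\mathrm{TV}\Big(\sum_jw_jd_j+\Big(I-K\sum_jd_jd_j^\top\Big)^{1/2}Z,\ \mathcal N(0,I)\Big)\le C_RJ\rho^{2R-1}.$$

*Proof.* Let $\zeta\sim\mathcal N(0,1)$, and let $z_i,\pi_i$ be the nodes and weights of its $R$-point Gauss quadrature, which is exact up to degree $2R-1$. Set
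$$\mathbb P(w=\sqrt Kz_i)=\pi_i(1+z_i/\sqrt K).$$
These numbers are positive and sum to one. For polynomials $G$ of degree at most $2R-2$, Gaussian integration by parts gives
$$\mathbb EG(w)=\mathbb E\big[(1+\zeta/\sqrt K)G(\sqrt K\zeta)\big]=\mathbb EG(\sqrt K\zeta)+\mathbb EG'(\sqrt K\zeta).\tag{3}$$
In particular $\mathbb Ew=1$. By Taylor's formula, (3) holds for smooth $G$ up to an error $C_R\|G^{(2R-1)}\|_\infty$.

Let $(\mathcal G_j)$ be the filtration, $\Gamma_j=I-K\sum_{i\le j}d_id_i^\top$, and $Y_j=\sum_{i\le j}w_id_i+\Gamma_j^{1/2}Z$. Thus $Y_0=Z$. Take a measurable $h$ with $|h|\le1$. Condition on $\mathcal G_j$ and $w_1,\dots,w_{j-1}$, and put
$$G(x)=\mathbb E_Z\,h\Big(\sum_{i<j}w_id_i+xd_j+\Gamma_j^{1/2}Z\Big).$$
Differentiating the Gaussian density gives $|G^{(q)}|\le\|\Gamma_j^{-1/2}d_j\|^q\,\mathbb E|He_q(\zeta)|\le C_q\rho^q$.

The conditional means of $h(Y_j)$ and $h(Y_{j-1})$ are $\mathbb EG(w)$ and $\mathbb EG(\sqrt K\zeta)$. Moreover,
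$$\mathbb EG'(\sqrt K\zeta)=\langle d_j,\nabla\Psi(0)\rangle,\qquad\text{where }\Psi(y)=\mathbb E_Zh(y+Y_{j-1}).$$
The vector $\nabla\Psi(0)$ is bounded and depends only on $\mathcal G_{j-1}$ and $w_1,\dots,w_{j-1}$, so this term has mean zero. Hence $|\mathbb Eh(Y_j)-\mathbb Eh(Y_{j-1})|\le C_R\rho^{2R-1}$. Sum over $j$. □

The second lemma uses the positive part of an exact signed kernel, following the method of Lou, Bresler and Pananjady [11, 12].

**Lemma 2.** *For each $v>0$ there is a Markov kernel that, for every $\lambda\ge100v$, maps $\mathcal N(\lambda,v)$ to within total variation $4e^{-\lambda/2}$ of the Poisson law with mean $\lambda$.*

*Proof.* Define $q_k(y)$ by
$$\sum_{k\ge0}q_k(y)z^k=\exp\{y(z-1)-v(z-1)^2/2\}.$$
Then $\sum_kq_k(y)=1$. For $y\sim\mathcal N(\lambda,v)$ the right side has mean $e^{\lambda(z-1)}$, so the $\mathbb Eq_k(y)$ are the Poisson probabilities. Given $y$, draw $k$ with probability proportional to $q_k^+(y)$. The total variation error is at most $\mathbb E\sum_kq_k^-(y)$.

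The generating function of the Hermite polynomials gives
$$q_k(y)=e^{-y-v/2}\,v^{k/2}He_k\big((y+v)/\sqrt v\big)/k!.$$
If $y\ge\lambda/2$, then $y\ge16v$, so $q_k(y)>0$ for $k\le4y$. Cauchy's estimate on $|z|=2$ gives $|q_k(y)|\le2^{-k}e^{y+9v/2}$. Thus $\sum_kq_k^-(y)\le2e^{-y}\le2e^{-\lambda/2}$.

For every real $y$, the same circle gives $\sum_k|q_k(y)|\le2e^{3|y|+9v/2}$. On $\{y<\lambda/2\}$ we have $3|y|\le-2\lambda-13(y-\lambda)$. This event therefore contributes at most $2e^{-2\lambda+89v}\le2e^{-\lambda}$. □

### Proof of Theorem 1.A

A bound (G) implies a bound (P) for every $a$, and the threshold under (P) tends to $n/2$ as $a\to\infty$. So we may assume (P). Fix $\nu$ with $\max\{n/(2s),1/2\}<\nu<\nu^*$, and set
$$N=\lceil T^{\nu/n}\rceil^n,\qquad\ell=\lceil T^{1-\nu^*}\rceil,\qquad J=\lfloor T/(2\ell)\rfloor,\qquad\omega=T^{(\nu-\nu^*)/2}.$$
Then $\ell\le\sqrt N$, and both $N\ell/T$ and $N\ell^{-1-2a}$ have order $\omega^2$. Fix $R\ge2$ with $T\omega^{2R-2}\le1$, and let $K=4R$.

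*Step 1: coordinates.* Split $\mathcal X$ into $N$ equal cubes. On each cube take the $p=(\lceil s\rceil+1)^n$ tensor Bernstein polynomials of coordinate degree $\lceil s\rceil$, normalized to be probability densities. Call these functions $B_1,\dots,B_{pN}$. They satisfy $\sum_iB_i=pN$.

Let $\chi=(\chi_i)$ be the dual basis in the same space of piecewise polynomials, so that $\int\chi_iB_{i'}=\mathbf 1\{i=i'\}$. By scaling, each $\chi_i$ is bounded by $C$ and supported on one cube. Also $\int\chi_i=1/(pN)$.

Put $\theta=\mathbb E\chi(x_0)$. Then $f_N=\sum_i\theta_iB_i$ is the $L^2$ projection of $f$. This projection preserves integrals, reproduces local Taylor polynomials, and is bounded in the uniform norm. Since $f\ge\kappa$ and $f$ oscillates by $o(1)$ on each cube,
$$\theta_i\ge c/N,\qquad\sum_i\theta_i=1,\qquad\|f_N-f\|_\infty\le CN^{-s/n}.\tag{4}$$
Moreover, for unit vectors $u$,
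$$\|\chi(x)\|\le C,\qquad\mathbb E\langle u,\chi(x_0)\rangle^2\le C/N.\tag{5}$$

*Step 2: the Gaussian statistic.* For $j\le J$ let $I_j=\{(2j-1)\ell+1,\dots,2j\ell\}$ and $\mathcal G_j=\mathcal F_{2j\ell}$. Let $\gamma=\gamma_0\sqrt{N/T}$, where the constant $\gamma_0\in(0,1]$ is chosen in Step 4. Put
$$V_j=\gamma\sum_{t\in I_j}\chi(x_t),\qquad\bar V=J^{-1}\sum_jV_j,\qquad\hat v_j=V_j-\bar V.$$
With $w_j$ and $Z$ as in Lemma 1, define
$$Y=J\bar V+\sum_jw_j\hat v_j+\Big(I-K\sum_j\hat v_j\hat v_j^\top\Big)^{1/2}Z.$$
If the matrix is not positive semidefinite, set $Y=0$. Steps 3–5 prove that
$$\mathrm{TV}\big(Y,\mathcal N(J\gamma\ell\theta,I)\big)\lesssim\omega.\tag{6}$$
Write $v_j=V_j-\gamma\ell\theta$ and $\bar v=J^{-1}\sum_jv_j$.

*Step 3: martingale approximation.* Suppose $0\le g\le C$ and $\mathbb Eg(x_0)\le C/\ell$, and let $S=\sum_{t\in I_j}g(x_t)$. By (2) and the summability of $\bar\phi$, there is a constant $C_1$ such that
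$$\mathbb E\Big[\sum_{u\in I_j,\,u\ge t}g(x_u)\ \Big|\ \mathcal F_t\Big]\le C_1\qquad\text{for all }t.$$
Expand $S^q$ over ordered indices and condition successively, as in Khasminskii's lemma. This gives $\mathbb E[S^q\mid\mathcal G_{j-1}]\le q!\,C_1^q$, and therefore
$$\mathbb P(S>y\mid\mathcal G_{j-1})\le2e^{-y/(2C_1)}.\tag{7}$$
By (5) and $\ell\le\sqrt N$, this applies to the indicator of a cube and to $|\langle u,\chi\rangle|$ for unit $u$.

Let $E_j$ be the event that no cube is visited more than $\log^2T$ times during $I_j$, and let $v_j'=v_j\mathbf 1_{E_j}$. By (7), $\mathbb P(E_j^c\mid\mathcal G_{j-1})$ is negligible. On $E_j$ the squared visit counts sum to at most $\ell\log^2T$. Also $\ell\|\theta\|\le C$ by (5). Hence $\|v_j'\|\le C\omega\log T$.

For a unit vector $u$, (7) shows that $|\langle u,v_j\rangle|\le\gamma\log^2T$ outside an event of negligible conditional probability. Truncate at this level and apply (2). For $i<j$, the gap between $\mathcal G_i$ and $I_j$ is at least $(j-i)\ell$. The truncation errors are negligible, and they are absorbed because $\bar\phi_{(j-i)\ell}\ge AT^{-a}$. Taking the supremum over a countable dense set of $u$, we obtain
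$$\|\mathbb E[v_j'\mid\mathcal G_i]\|\le\Delta(j-i)^{-a},\qquad\Delta=C\gamma\ell^{-a}\log^2T,\qquad J\Delta^2\lesssim\omega^2.\tag{8}$$
Put $e_j=\mathbb E[v_j'\mid\mathcal G_{j-1}]$ and $d_j=v_j'-e_j$. Then $\|e_j\|\le\Delta$, and both $\|v_j'\|$ and $\|d_j\|$ are at most $\rho:=C\omega\log T$.

*Step 4: the empirical covariance.* Let $g(x_0)$ have variance one, and let $\sigma_q^2=\mathrm{Var}\sum_{t=1}^qg(x_t)$. We use the standard doubling argument for $\rho$-mixing sequences. Shifting the second half of a sum of length $2q$ by $r=\lceil q^{1/3}\rceil$ gives
$$\sigma_{2q}\le\sqrt2\,(1+\sqrt{\phi_r})\,\sigma_q+2r.$$
So $\sigma_q/\sqrt q$ is bounded along powers of two, and by binary expansion for all $q$. Together with (5), this shows that $A_j=v_j'v_j'^\top$ satisfies
$$\mathbb EA_j\preceq\mathbb Ev_jv_j^\top\preceq(C\gamma_0^2/J)\,I.$$

We use the following case of the matrix Freedman inequality (Tropp [18], Theorem 1.2). If $M_i$ are adapted $d\times d$ matrices with $0\preceq M_i\preceq\beta I$ and $\sum_i\mathbb E_{i-1}M_i\preceq\mu I$, then
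$$\mathbb P\Big(\Big\|\sum_iM_i\Big\|\ge\mu+y\Big)\le d\exp\Big(-\frac{y^2/2}{\beta\mu+\beta y/3}\Big).$$
For $d=pN$, it follows that $\|\sum_iM_i\|\le2\mu+\beta\log^2T$ outside an event of negligible probability.

Fix an integer $q$, independent of $T$, such that $H=\lceil J^{1/q}\rceil\le\ell$. For $0\le r\le q$, split $\{1,\dots,J\}$ into consecutive groups of $H^r$ indices, the last possibly shorter. We claim that, outside an event of negligible probability, the sum of the $A_j$ over each group of level $r$ has norm at most $\beta_r$, where
$$\beta_0=\rho^2,\qquad\beta_{r+1}=C\gamma_0^2\min\{H^{r+1}/J,1\}+2\beta_r\log^2T.$$

For the induction, split a group of level $r+1$ into its at most $H$ subgroups. Replace each subgroup sum by zero if its norm exceeds $\beta_r$. The subgroups are at least $\ell$ time steps apart. By (2), the conditional means of the truncated sums add up to at most
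$$\big(C\gamma_0^2\min\{H^{r+1}/J,1\}+2H\phi_\ell\beta_r\big)I.$$
Since $H\phi_\ell\le1$, the Freedman bound proves the claim.

Both $\rho^2$ and $H^{q-1}/J$ are polynomially small, so $\beta_q\le C\gamma_0^2+o(1)$, with $C$ independent of $\gamma_0$. Choose $\gamma_0$ so small that the event
$$E=\bigcap_jE_j\ \cap\ \Big\{K\sum_jA_j\preceq I/10\Big\}$$
has a complement of negligible probability. On $E$, both $K\sum_j\hat v_j\hat v_j^\top$ and $K\sum_jd_jd_j^\top$ are at most $I/4$. For the second matrix, use $d_jd_j^\top\preceq2A_j+2\Delta^2I$.

*Step 5: proof of (6).* Apply Lemma 1 to the stopped differences
$$d_j\,\mathbf 1\Big\{K\sum_{i<j}d_id_i^\top\preceq I/4\Big\}.$$
They satisfy its hypothesis because $K\rho^2\le1/4$, and they equal $d_j$ on $E$. The resulting vector $Y^\circ$ is within $C_RJ\rho^{2R-1}\lesssim\omega$ of $\mathcal N(0,I)$.

Condition on the process and on the $w_j$. On $E$, the vectors $Y-J\gamma\ell\theta$ and $Y^\circ$ are Gaussian, with covariances between $I/2$ and $I$. Their means differ by
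$$\sum_jw_je_j+\bar v\sum_j(1-w_j),$$
and their covariances differ by
$$KJ\bar v\bar v^\top-K\sum_j\big(d_je_j^\top+e_jd_j^\top+e_je_j^\top\big).$$
By Pinsker's inequality, the total variation between such Gaussians is at most an absolute constant times the sum of the Euclidean norm of the first difference and the Frobenius norm of the second.

For $i<j$, conditioning on $\mathcal G_{i-1}$ and using (8) gives $|\mathbb E\langle e_i,e_j\rangle|\le\Delta^2(j-i)^{-a}$. Hence $\mathbb E\|\sum_jw_je_j\|^2$ and $\mathbb E\|\sum_je_j\|^2$ are at most $CJ\Delta^2$. Orthogonality of martingale differences then gives
$$J\,\mathbb E\big[\|\bar v\|^2\mathbf 1_E\big]\le C(\rho^2+\Delta^2),\qquad\mathbb E\Big\|\sum_jd_je_j^\top\Big\|_F^2\le J\rho^2\Delta^2.$$
Finally, $\|\sum_je_je_j^\top\|_F\le J\Delta^2$, and $\sum_j(1-w_j)$ is independent of the process with second moment at most $CJ$. Both differences thus have expected norm $\lesssim\omega$ on $E$. This proves (6).

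*Step 6: the sample.* Let $m=\lfloor cT\rfloor$. If $Y$ has exactly the Gaussian law in (6), the variables $2mY_i/(J\gamma\ell)$ are independent $\mathcal N(2m\theta_i,v)$, with a known variance $v\le Cm^2/(\gamma_0^2TN)$. By (4), $2m\theta_i\ge100v$ once $c$ is small enough. Lemma 2 converts these variables, with negligible error, into independent Poisson counts $k_i$ with means $2m\theta_i$.

Draw $k_i$ points from each $B_i$. Together they form a Poisson process with intensity $2mf_N$. Order its points at random and keep the first $m$. If there are fewer, which has negligible probability, return arbitrary points. Otherwise the result has law $f_N^{\otimes m}$. By (4) and $f\ge\kappa$,
$$\mathrm{TV}(f_N^{\otimes m},f^{\otimes m})\le C\sqrt m\,N^{-s/n}.$$
This is polynomially small because $\nu>n/(2s)$. Adding the error (6) proves (1) for large $T$. Enlarging $C$ covers all $T$. □

### Proof of Theorem 1.B and 1.C

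For the first claim in **C**, keep every $q$-th observation, where $q=\lceil2b^{-1}\log T\rceil$. The total variation error is at most $T\bar\phi_q\le A/T$.

For the lower bounds we hide two things in the process: a faint signal in the marginal density, and links between unknown pairs of small cubes. An output that preserves the signal must correlate with the data. Positive definiteness of the Fejér kernel then forces it to retain a trace of the links, which an iid sample does not have. The notation of the previous proof is no longer in force.

*Step 1: parameters.* Fix a smooth $\psi_0$ with compact support in $(0,1)^n$, such that $|\psi_0|\le1$, $\int\psi_0=0$ and $v_0=\int\psi_0^2>0$. Let $C_0=128/v_0^2$. For a small $\varepsilon\in(0,1/30)$ and an exponent $\nu$, set
$$N=\lceil T^{\nu/n}\rceil^n,\qquad D=\max\{\lceil3/\varepsilon\rceil,\lceil T^{1-\nu+\varepsilon}\rceil\},$$
$$\tau=T^{-1/2+\varepsilon},\qquad\lambda=T^{-1/2-2\varepsilon},\qquad\bar\lambda=\lambda\log^2T.$$

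- For **B**, fix $\nu^*<\nu<\min\{1,n/(2s)\}$ before choosing $\varepsilon$. Let $k=\lceil T^{1-\nu+7\varepsilon}\rceil$ and $m=\lceil T^{1-\varepsilon}\rceil$.
- For **C**, let $\nu=1+7\varepsilon$, $k=\lfloor(2b)^{-1}\log T\rfloor$ and $m=\lceil C_0DT/k\rceil$. Here $D$ is constant, so $m=O(T/\log T)$.

Since $\delta(T,m)$ is nondecreasing in $m$, it suffices to show that $\delta(T,m)\to1$ for these choices.

Put $\eta=2k\bar\lambda$ and $\xi=(\tau+k\bar\lambda)D$. For $\varepsilon$ small enough, both cases satisfy $T^{5/6}\le N\le T^2$, $T^{1-\varepsilon}\le m\le T$, $k\to\infty$, and
$$\tau N^{s/n}\to0,\qquad\frac{C_0DT}m\le k\le T^{1/6-\varepsilon},\qquad\frac{\lambda m\sqrt{Nk}}T\ge T^{\varepsilon/3}.\tag{9}$$
Consequently,
$$\xi D(T/m)^2\le(\tau+k\bar\lambda)k^2\le T^{-\varepsilon}.\tag{10}$$
We also have
$$\eta^{\lceil j/k\rceil}\le\bar\phi_j\qquad\text{for all }j\ge1.\tag{11}$$
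Indeed, in **B** the inequality $\nu>\nu^*$ gives $k^{1+a}\le\sqrt T$ for small $\varepsilon$. Hence $\eta\le\min\{A,1\}(2k)^{-a}$, and (11) follows from $(2k)^i\ge ik$. In **C** it follows from $\eta\le\min\{A,1\}e^{-bk}$.

*Step 2: the prior.* Split $\mathcal X$ into $N$ equal cubes, and let $c(y)$ be the cube containing $y$. Let $\psi$ be the function that equals a rescaled copy of $\psi_0$, of the same height, on each cube. Give the cubes $\beta$ independent *labels*:

- With probability $1-1/k$, the cube carries a uniform sign $\theta_\beta\in\{\pm1\}$.
- With probability $1/k$, it is a *target*. Then $\theta_\beta=0$, and it carries a uniformly chosen *source* cube $\alpha_\beta$ and an independent uniform sign $e_\beta$.

By (9), the density $f_\theta(y)=1+\tau\theta_{c(y)}\psi(y)$ lies in $\Sigma$. It gives each cube mass $1/N$.

Call the labels *regular* if there are at most $2N/k$ targets and no cube is the source of more than $\log T$ of them. Binomial tail bounds show that this has probability tending to one.

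*Step 3: the process.* Fix regular labels. We construct a discrete-time process with mutual excitation, in the spirit of Hawkes [9]. Write
$$c_t=c(x_t),\qquad z_t=\psi(x_t),\qquad w_j=(1-j/k)_+,\qquad W=\sum_{j\ge1}w_j\le k/2.$$
For $y$ in a target $\beta$, let
$$h_t(y)=\lambda N\sum_{u<t}w_{t-u}\mathbf 1\{c_u=\alpha_\beta\}\big(1+e_\beta z_u\psi(y)\big).$$
Let $h_t=0$ off the targets, and put $\hat h_t=h_t\mathbf 1\{\int h_t\le\bar\lambda\}$.

Let $\mathcal U$ be the set of functions $g$ that vanish off the targets, are linear combinations of $1$ and $\psi$ on each target, and satisfy $0\le g\le2\lambda k$ and $\int g\le\bar\lambda$. This set is compact, convex and finite dimensional. For $g\in\mathcal U$, let $x_t$ have conditional density
$$p_t=f_\theta+\hat h_t-g-\int(\hat h_t-g)$$
given the past. It depends only on the last $k$ observations.

Whatever the past, $p_t$ is at least the positive function $f_\theta-g-\bar\lambda$, whose mass is at least $1-2\bar\lambda$. Two copies with different pasts can therefore be coupled to agree throughout each run of $k$ steps with conditional probability at least $1-\eta$. After one such run they agree forever. It follows that there is a unique stationary law, that its marginal on $k$ consecutive times is continuous in $g$ in total variation, and that $\phi_j\le\eta^{\lceil j/k\rceil}$.

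Let $f_g=\mathbb Ep_t$ be the stationary marginal density, which is bounded. We have $\mathbb E\hat h_t\le\lambda k\|f_g\|_\infty$, so
$$\|f_g\|_\infty\le1+\tau+\bar\lambda+\lambda k\|f_g\|_\infty.$$
Thus $\|f_g\|_\infty\le2$, and $g\mapsto\mathbb E\hat h_t$ maps $\mathcal U$ continuously into itself. Choose a fixed point by Brouwer's theorem. The marginal density is then exactly $f_\theta$, and by (11) the process satisfies Assumption 1.

For every union $\mathcal B$ of cubes,
$$\mathbb P(x_t\in\mathcal B\mid\mathcal F_{t-1})\le2\,\mathrm{vol}(\mathcal B)+\bar\lambda.\tag{12}$$
This is at most $2\bar\lambda$ for a single cube, and at most $5/k$ for the union of all sources. So more than $\log T$ visits to sources within $k$ steps have negligible probability. By regularity, $\mathbb P(\hat h_t\ne h_t)$ is negligible. Also $\int h_t\le\lambda k\log T\le1$ always.

*Step 4: typical data.* Given $\mathcal F_t$ with $t\ge0$, the expected number of visits to a given cube during $(t,T]$ is at most
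$$\mu:=T/N+2k\eta\le2DT^{-\varepsilon}.$$
By successive conditioning, the number $n_\beta$ of visits to $\beta$ during $[1,T]$ satisfies $\mathbb E\binom{n_\beta}q\le\mu^q$. With $q=\lceil3/\varepsilon\rceil$, this gives $\mathbb P(n_\beta\ge D)\le(q\mu/D)^q=O(T^{-3})$.

Write $u\prec t$ if $1\le u<t\le T$ and $t-u<k$, and call such $(u,t)$ a *couple*. We use three further terms:

- A time $t$ is a *hit* of $(\alpha,\beta)$ if $c_t=\beta$ and $c_u=\alpha$ for some $u\prec t$.
- The pair $(\alpha,\beta)$ is *repeated* if it has at least two hits.
- A target $\beta$ is *exceptional* if $(\alpha_\beta,\beta)$ is repeated.

Let $\mathcal E$ be the set of exceptional targets, and let $n_{\rm rep}$ be the number of couples for which $(c_u,c_t)$ is repeated.

By (12), a given pair has a hit with probability at most $2k\bar\lambda T/N$. A hit after time $t$ requires a visit to $\beta$ within $k$ steps of $t$, or within $k$ steps of a later visit to $\alpha$. Its probability given $\mathcal F_t$ is therefore at most $2k\bar\lambda(1+\mu)\le4\xi$. Applying this at the first hit and summing over targets gives $\mathbb E|\mathcal E|\le16T\bar\lambda\xi$.

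To bound $n_{\rm rep}$, first discard the couples $(u,t)$ with $c_{u'}=c_u$ for some $u<u'<t$. Their expected number is at most $2Tk^2\bar\lambda$. Each remaining couple corresponds to exactly one pair together with one of its hits, and conversely. At least half of the hits of a repeated pair are followed by another hit. Hence $\mathbb En_{\rm rep}\le Tk(2k\bar\lambda+8\xi)\le10Tk\xi$.

By Markov's inequality, with probability tending to one,
$$\max_\beta n_\beta\le D,\qquad|\mathcal E|\le T\bar\lambda\xi\log T,\qquad n_{\rm rep}\le Tk\xi\log T.\tag{13}$$

*Step 5: a product likelihood.* Let $h_t^\circ$ be $h_t$ with the sum restricted to $u\ge1$. Let $g^\circ$ equal $\lambda W$ on the targets and zero elsewhere. Define
$$\tilde p_t=(f_\theta+h_t^\circ-g^\circ)\,e^{-\iota_t},\qquad\iota_t=\int(h_t^\circ-g^\circ).$$
This function is nonnegative and has mass $(1+\iota_t)e^{-\iota_t}\le1$, whether or not the labels are regular.

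For regular labels, $|\mathbb Eh_t-\lambda W|\le\lambda W\tau$ on the targets, which have volume at most $2/k$. Hence $\|g-g^\circ\|_1\le2\lambda\tau$. If $t\ge k$ and $\hat h_t=h_t$, then $|\iota_t|\le\bar\lambda$ and
$$\tilde p_t-(f_\theta+h_t-g^\circ-\iota_t)=(e^{-\iota_t}-1+\iota_t)+(f_\theta-1+h_t-g^\circ)(e^{-\iota_t}-1).$$
Thus $\mathbb E\|p_t-\tilde p_t\|_1\le C\bar\lambda\tau$ for $t\ge k$. For $t<k$ the expectation is at most $C\bar\lambda$, by comparing both functions with $f_\theta$.

Since each $\tilde p_t$ has mass at most one, telescoping shows that the $L^1$ distance between $\prod_{t\le T}\tilde p_t(x_t)$ and the density of the data is at most
$$\sum_{t\le T}\mathbb E\|p_t-\tilde p_t\|_1\le C(T\bar\lambda\tau+k\bar\lambda)\to0.$$

Now fix any map $\Lambda$. All bounds below are uniform in $\Lambda$. Let $\mathbb P$ be the joint law of the labels, conditioned to be regular, the data and the output. Let $\tilde{\mathbb P}$ be the normalized measure built from the unconditioned prior, the likelihood $\prod_t\tilde p_t(x_t)$ and $\Lambda$. We have shown that $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\to0$. In particular, (13) holds with $\tilde{\mathbb P}$-probability tending to one.

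The new likelihood equals $\prod_\beta L_\beta$, where $L_\beta$ depends on the data and on the label of $\beta$ alone. For a sign $\vartheta$,
$$L_\beta(\vartheta)=\prod_{t:\,c_t=\beta}(1+\tau\vartheta z_t).$$
For a target label $(\alpha,e)$,
$$L_\beta(\alpha,e)=\exp\Big(\frac{T\lambda W}N-\lambda\sum_{u\prec t:\,c_u=\alpha}w_{t-u}\Big)\prod_{t:\,c_t=\beta}\Big(1-\lambda W+\lambda N\sum_{u:\,u\prec t,\ c_u=\alpha}w_{t-u}(1+ez_uz_t)\Big).$$

Under $\tilde{\mathbb P}$, condition on the data, the output and the set $\mathcal E$, and write $\mathbb E_*$ for the conditional expectation. The labels of the cubes $\beta\notin\mathcal E$ are then independent. Each has law proportional to its prior times $L_\beta$, restricted to the labels that are not exceptional.

Assume (13). If $(\alpha,\beta)$ is not repeated, at most one factor in the last product has a nonzero sum. Therefore
$$L_\beta(\alpha,e)=(1+O(\xi))\Big(1-\lambda W+\lambda N\sum_{u\prec t:\ c_u=\alpha,\ c_t=\beta}w_{t-u}(1+ez_uz_t)\Big),\tag{14}$$
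where the factor $1+O(\xi)$ does not depend on $e$.

At most $kD$ couples have $c_t=\beta$, so at most $kD$ sources are excluded for $\beta$. The normalizing constant of the conditional law of its label is thus
$$(1-1/k)(1+O(\xi))+\frac{1+O(\xi)}{kN}\big(N+O(kD)+O(\lambda NkD)\big)=1+O(\xi).\tag{15}$$
In particular,
$$\mathbb E_*\theta_\beta=(1-1/k)\,\tau\sum_{t:\,c_t=\beta}z_t+O(\tau D\xi)\qquad(\beta\notin\mathcal E).\tag{16}$$

*Step 6: a test that iid samples pass.* For points $y_1,\dots,y_m$, define
$$Y_\beta=\sum_i\psi(y_i)\mathbf 1\{c(y_i)=\beta\},\qquad U=\sum_\beta\theta_\beta Y_\beta,\qquad Q=\sum_{\beta\ \rm target}e_\beta Y_{\alpha_\beta}Y_\beta.$$
Let $\mathcal A$ be the event that
$$\sum_\beta Y_\beta^2\le2m,\qquad\max_\beta Y_\beta^2\le D\log^3T,\tag{17}$$
$$U\ge v_0m\tau/2,\qquad|Q|\le T^{\varepsilon/4}m/\sqrt{Nk}.\tag{18}$$
Suppose the labels follow the prior and the $y_i$ are iid from $f_\theta$. Each of the four conditions then has probability tending to one:

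- In $\sum_\beta Y_\beta^2$ the diagonal terms sum to at most $m$. The rest is a U-statistic with mean at most $m^2\tau^2/N=o(m)$ and variance $O(m^2/N+m^3\tau^2/N^2)=o(m^2)$.
- Each $Y_\beta$ has mean at most $1$ in absolute value and variance at most $m/N\le D$. Bernstein's inequality and a union bound control the maximum.
- Given regular labels, $U$ has mean at least $(1-2/k)v_0m\tau$ and variance at most $m$, and $m\tau^2\to\infty$.
- Averaging over sources and signs gives $\mathbb E[Q^2\mid\theta,Y]=N^{-1}\sum_\alpha Y_\alpha^2\sum_{\beta\ \rm target}Y_\beta^2$. The last sum has mean at most $m/k$, so $Q=O_P(m/\sqrt{Nk})$.

The same holds when the prior is conditioned on regularity. Averaging over regular labels therefore gives
$$\sup\ \mathrm{TV}\big(\Lambda(x_1,\dots,x_T),f^{\otimes m}\big)\ge1-o(1)-\mathbb P(\mathcal A).$$
It remains to show that $\tilde{\mathbb P}(\mathcal A)\to0$.

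*Step 7: every output fails the test.* Fix data, an output and a set $\mathcal E$ that satisfy (13) and (17). We show that the conditional probability of (18) tends to zero uniformly. Put $r_t=z_tY_{c_t}$ for $1\le t\le T$, and $r_t=0$ otherwise. Then $\sum_tr_t^2\le2Dm$ and $r_t^2\lesssim D$.

Suppose first that $\sum_tr_t<v_0m/4$. By (16) and $\sum_\beta|Y_\beta|\le m$,
$$\mathbb E_*U=(1-1/k)\,\tau\sum_tr_t+O\Big(\tau D\xi m+\tau D|\mathcal E|\max_\beta|Y_\beta|\Big).$$
The error is $o(m\tau)$ by (9), (10) and (13). The conditional variance of $U$ is at most $2m=o(m^2\tau^2)$. By Chebyshev's inequality, the first condition in (18) has conditional probability $o(1)$.

Suppose now that $\sum_tr_t\ge v_0m/4$. At most $2T$ windows of length $k$ meet $[1,T]$, and each time lies in $k$ of them. By the Cauchy–Schwarz inequality,
$$\sum_{u,t}w_{|t-u|}r_ur_t=\frac1k\sum_i\Big(\sum_{i<t\le i+k}r_t\Big)^2\ge\frac k{2T}\Big(\sum_tr_t\Big)^2\ge\frac{4km^2}{C_0T}.$$
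By (9), the diagonal contributes at most $2Dm\le2km^2/(C_0T)$. Hence
$$\sum_{u\prec t}w_{t-u}r_ur_t\ge\frac{km^2}{C_0T}.\tag{19}$$

Let $Q'$ be the part of $Q$ coming from $\beta\notin\mathcal E$. By (13) and (17), $|Q-Q'|\lesssim\lambda T\xi D$. Each target label has prior mass $1/(2kN)$, so (14) and (15) give
$$\mathbb E_*Q'=\frac\lambda k\,{\sum_{u\prec t}}'\,(1+O(\xi))\,w_{t-u}r_ur_t.$$
The prime omits the couples for which $(c_u,c_t)$ is repeated or $c_t\in\mathcal E$. There are at most $n_{\rm rep}+kD|\mathcal E|\lesssim Tk\xi$ of these, out of at most $Tk$ couples in all. Each term satisfies $|r_ur_t|\lesssim D$. Thus
$$\Big|\mathbb E_*Q'-\frac\lambda k\sum_{u\prec t}w_{t-u}r_ur_t\Big|\lesssim\lambda T\xi D.$$
Write $S=\lambda m^2/T$. By (10), $\lambda T\xi D\le T^{-\varepsilon}S$. So $|Q-Q'|=o(S)$, and (19) gives $\mathbb E_*Q'\ge(1/C_0-o(1))S$.

By conditional independence, (14), (15) and (17), the conditional variance of $Q'$ is at most
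$$\frac C{kN}\Big(\sum_\beta Y_\beta^2\Big)^2+\frac{C\lambda}k\sum_{u\prec t}Y_{c_u}^2Y_{c_t}^2\ \lesssim\ \frac{m^2}{kN}+\lambda TD^2.$$
By (9), the two terms on the right are at most $T^{-2\varepsilon/3}S^2$ and $T^{-1/6+2\varepsilon}S^2$. Chebyshev's inequality now gives $Q\ge S/(2C_0)$ with conditional probability $1-o(1)$. But $S\ge T^{\varepsilon/3}m/\sqrt{Nk}$ by (9), so the second condition in (18) then fails.

In both cases (18) has conditional probability $o(1)$. Hence $\tilde{\mathbb P}(\mathcal A)\to0$, and $\delta(T,m)\to1$. □

### Proof of Corollary 1

The coefficients $\phi_j$ are nonincreasing, so the assumption gives $\phi_j\le A^2j^{-2}$. For $a=2$ and $n\le3$ we have $s^*=3n/5<2$, and Theorem 1.**A** applies. In the other direction, the class contains the model with $\bar\phi_j=A'j^{-3}$ for a small $A'>0$. For $a=3$ and $n\ge4$ we have $s^*=4n/7>2$, and Theorem 1.**B** applies. □

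### Proof of Theorem 2

By (1), the probability of any event determined by $y_1,\dots,y_m$ and $f$ is within $CT^{-\varepsilon}$ of its iid value. Part **A** follows from the definition of $q_f$ and the triangle inequality.

For **B**, let $\mathcal R_m$ be the empirical cost. The optimality of $\hat h$ gives
$$\mathcal R(\hat h)-\mathcal R(h^\star)\le\sup_h\big\{(\mathcal R-\mathcal R_m)(h)-(\mathcal R-\mathcal R_m)(h^\star)\big\}+\lambda_TR_0.$$
Under iid sampling, symmetrization and contraction bound the mean of the supremum by $2L_0\mathfrak R_m$. Changing one point changes the supremum by at most $4L_0B/m$. By the bounded differences inequality (see [19]), it exceeds its mean by more than $L_0B\sqrt{8\log(1/\alpha)/m}$ with probability at most $\alpha$. The growth condition on $\mathcal R$ completes the proof. □
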